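\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{A One-Supermartingale Convergence Proof for Adaptive Identification Under Saturated Observations and Non-Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the two-step quasi-Newton algorithm of Zhang and Guo for stochastic regression with saturated observations. Their main theorem bounds the squared estimation error almost surely by $O(\log\lambda_{\max}/\lambda_{\min})$. Its proof treats the two steps separately and estimates five martingale sums. We do three things: (i) We prove this theorem and the accompanying regret bound at full strength with a single bounded supermartingale, using no martingale convergence theorem or strong law. (ii) We recover their asymptotic normality theorem. (iii) We read off from the first proof an error bound that holds at all times simultaneously and needs only $2+\eta$ noise moments.
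\end{abstract}

\section{Introduction}
An observation is saturated when it reports the output exactly inside a given range and reports only a constant on either side of that range. Censored regression \cite{tobin} and binary sensing are familiar instances. When the regressors are generated by feedback, neither independence nor persistent excitation (PE) can be taken for granted, and one wants error bounds that depend only on the eigenvalues of the observed information matrix.

Zhang and Guo \cite{ZG} obtained such a bound for their two-step quasi-Newton (TSQN) algorithm, extending work on binary observations \cite{ZZG}. They showed that the squared error is almost surely $O(\log\lambda_{\max}/\lambda_{\min})$, the rate found by Lai and Wei \cite{LW} for linear least squares. Bounds of this kind have been proved along two lines.

First, the identification literature expands a quadratic Lyapunov function and bounds each resulting martingale sum by an almost sure estimate of Chen and Guo \cite[Thm.~2.8]{CG}. In \cite{ZG} there are three such sums for the second step, and a separate analysis of the first step produces two more. The same estimate underlies later work on $\ell_1$ criteria \cite{ZhengGuo} and nonlinear adaptive control \cite{ZWZ}. Asymptotically efficient two-step algorithms for Gaussian noise are studied in \cite{ZGeff} and, under PE, in \cite{LSZZ}.

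Second, online learning has a short pathwise analysis of the online Newton step \cite{HAK}, which Jun \emph{et al.} \cite{Jun} combine with exponential concentration for generalized linear models. That analysis concerns a single recursion, assumes sub-Gaussian noise, and loses a logarithmic factor when the noise is unbounded. It does not give the theorem of \cite{ZG}, where the noise has only $2+\eta$ conditional moments.

We treat the theorem as a ruin problem. Consider an account that is credited with the growth of the log-determinants of the inverse gain matrices, and debited with the prediction errors and the growth of the Lyapunov functions of both steps. The expected gain at each time dominates the fluctuation of that gain. Hence the balance is bounded below, and this is the theorem. The contributions are as follows.
\begin{itemize}
\item The error and regret bounds \cite[Thms.~1 and 2]{ZG} are proved from first principles. The only martingale fact used is that a bounded supermartingale remains one when stopped. Several hypotheses of \cite{ZG} turn out to be unnecessary for these bounds.
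\item Asymptotic normality \cite[Thm.~3]{ZG} is deduced. This part keeps the outline of \cite{ZG}, with a shorter proof that the observation variance stays away from zero.
\item The proof of the almost sure bounds also gives a time-uniform probabilistic bound, without fourth moments.
\end{itemize}

The ingredients have precedents. Lemma~\ref{ruin} is a variant of the Dubins--Savage inequality \cite{DS}, of which $L_p$ versions are known \cite{Khan}. Its test function is of the kind used in Lamperti's transience problem \cite{Lam,MW}. The closest earlier use is in \cite[Thm.~4]{ZG} itself, where the $L_2$ inequality is applied once to each step to get a finite-sample bound under fourth moments. We take the secant identity from \cite{ZG}, the determinant argument from \cite{LW}, and the practice of leaving the squared innovation unexpanded from \cite{HAK}. Weighted sums of Lyapunov functions are standard for cascades. What we add is a measure of fluctuation under which both steps and all noise terms satisfy one drift inequality.

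Section~\ref{s2} describes the model and the algorithm. Section~\ref{s3} states the results, Section~\ref{s4} proves them, and Section~\ref{s5} concludes.

\section{Problem Formulation}\label{s2}
The observations are
\begin{equation}
y_{k+1}=S_k(\phi_k^\top\theta+e_{k+1}),\qquad k\ge0,
\end{equation}
with unknown parameter $\theta\in\mathbb R^m$, regressor $\phi_k$, noise $e_{k+1}$, and
\begin{equation}
S_k(x)=\begin{cases}L_k,&x<l_k,\\ x,&l_k\le x\le u_k,\\ U_k,&x>u_k.\end{cases}
\end{equation}

\subsection{Notations and Assumptions}
{\bf Notations.} We write $|Q|$ for a determinant, $\|x\|_Q^2=x^\top Qx$, and $I_B$ for the indicator of an event $B$. The regressors, thresholds and noise are adapted to a filtration $\{\F_k\}$. The symbol $\E_k$ denotes integration against the conditional law of $e_{k+1}$ given $\F_k$. Unless stated otherwise, bounds and the constants in $O(\cdot)$ may depend on the sample path, but not on time.

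\begin{assumption}\label{a1}
The sequence $\{\phi_k\}$ is almost surely bounded, and $\theta$ lies in a known compact convex set $D$.
\end{assumption}

Fix an adapted, almost surely bounded sequence $M_k\ge\sup_{x\in D}|\phi_k^\top x|$.

\begin{assumption}\label{a2}
We have $L_k\le l_k\le u_k\le U_k$, and the total jump $c_k=(l_k-L_k)+(U_k-u_k)$ is almost surely bounded. An infinite threshold contributes zero to $c_k$.
\end{assumption}

\begin{assumption}\label{a3}
For some constant $\eta>0$, $\sup_k\E_k|e_{k+1}|^{2+\eta}<\infty$ a.s. The function $G_k(x)=\E_kS_k(x+e_{k+1})$ is known and differentiable, and
\[
\underline g_k=\inf_{|x|\le M_k}G_k'(x),\qquad
\overline g_k=\sup_{|x|\le M_k}G_k'(x)
\]
satisfy $\inf_k\underline g_k>0$ and $\sup_k\overline g_k<\infty$ a.s.
\end{assumption}

Decreasing $\eta$ if necessary, we take $\eta\le2$. The next assumption is used only for asymptotic normality.

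\begin{assumption}\label{a4}
The point $\theta$ is interior to $D$. Almost surely, $\sup_kl_k<\infty$, $\inf_ku_k>-\infty$, $\E_ke_{k+1}=0$ and $\inf_k\E_ke_{k+1}^2>0$. For some finite random $M>\sup_kM_k$, the functions $G_k'$ are Lipschitz and bounded below by a positive number on $[-M,M]$, uniformly in $k$.
\end{assumption}

\begin{remark}
The standing hypotheses of \cite{ZG} imply all four assumptions.
\end{remark}

\subsection{Algorithm}
For $Q>0$, let $\Pi_Q(x)$ be the point of $D$ nearest to $x$ in the norm $\|\cdot\|_Q$. The TSQN algorithm of \cite{ZG} starts from $\F_0$-measurable $\bar\theta_0,\hat\theta_0\in D$ and $\bar P_0,P_0>0$.

{\bf Step 1.} The preliminary estimate is given by
\begin{equation}\label{step1}
\begin{aligned}
\bar\theta_{k+1}&=\Pi_{\bar P_{k+1}^{-1}}\{\bar\theta_k+\bar a_k\bar\beta_k\bar P_k\phi_k[y_{k+1}-G_k(\phi_k^\top\bar\theta_k)]\},\\
\bar P_{k+1}&=\bar P_k-\bar a_k\bar\beta_k^2\bar P_k\phi_k\phi_k^\top\bar P_k,\\
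\bar a_k&=(1+\bar\beta_k^2\phi_k^\top\bar P_k\phi_k)^{-1},\\
\bar\beta_k&=\min\{\underline g_k,\,(1+2\overline g_k\phi_k^\top\bar P_k\phi_k)^{-1}\}.
\end{aligned}
\end{equation}

{\bf Step 2.} The final estimate is given by
\begin{equation}\label{step2}
\begin{aligned}
\hat\theta_{k+1}&=\Pi_{P_{k+1}^{-1}}\{\hat\theta_k+a_k\beta_kP_k\phi_k[y_{k+1}-G_k(\phi_k^\top\hat\theta_k)]\},\\
P_{k+1}&=P_k-a_k\beta_k^2P_k\phi_k\phi_k^\top P_k,\\
a_k&=(\mu_k+\beta_k^2\phi_k^\top P_k\phi_k)^{-1},\\
\beta_k&=\frac{G_k(\phi_k^\top\bar\theta_k)-G_k(\phi_k^\top\hat\theta_k)}{\phi_k^\top\bar\theta_k-\phi_k^\top\hat\theta_k},
\end{aligned}
\end{equation}
with $\beta_k=G_k'(\phi_k^\top\hat\theta_k)$ when the denominator vanishes. The adapted weights $\mu_k$ are arbitrary subject to $0<\inf_k\mu_k\le\sup_k\mu_k<\infty$ a.s.

\section{Main Results}\label{s3}
Let $\lambda_{\min}(k)$ and $\lambda_{\max}(k)$ be the extreme eigenvalues of
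\begin{equation}\label{info}
P_0^{-1}+\sum_{i=0}^k\phi_i\phi_i^\top .
\end{equation}
Put $\tilde\theta_k=\theta-\hat\theta_k$ and $\ell_k=\max\{1,\log\lambda_{\max}(k)\}$. The maximum serves only to keep the logarithm positive.

\subsection{Asymptotic error bounds}
The main theorem of \cite{ZG} is the following.

\begin{theorem}\label{t1}
Assumptions \ref{a1}--\ref{a3} imply
\begin{equation}
\|\tilde\theta_{k+1}\|^2=O\left(\frac{\ell_k}{\lambda_{\min}(k)}\right)\quad\text{a.s.}
\end{equation}
\end{theorem}

Its companion concerns the prediction regret $R_k=[\E_ky_{k+1}-G_k(\phi_k^\top\hat\theta_k)]^2$.

\begin{theorem}\label{t2}
Assumptions \ref{a1}--\ref{a3} imply
\begin{equation}
\sum_{i=0}^kR_i=O(\ell_k)\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{remark}
About the first-step gain, the proof uses only that $\bar\beta_k$ is adapted, that $\bar\beta_k\le\underline g_k$, and that $\inf_k\bar\beta_k>0$. Both theorems therefore also hold with $\bar\beta_k=\underline g_k$.
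\end{remark}

\subsection{Asymptotic normality}
Let $\sigma_k(x)=\E_k[(S_k(x+e_{k+1})-G_k(x))^2]$ and
\[
Q_{k+1}^{-1}=P_0^{-1}+\sum_{i=0}^kq_i\phi_i\phi_i^\top,\qquad
q_i=\frac{G_i'(\phi_i^\top\theta)^2}{\sigma_i(\phi_i^\top\theta)}.
\]

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a4} hold and take $\mu_k=\sigma_k(\phi_k^\top\hat\theta_k)$. Suppose that $\ell_k^2=o(\lambda_{\min}(k))$ a.s., and that $\Delta_k^{-1}Q_k^{-1/2}\to I$ in probability for some non-random positive definite matrices $\Delta_k$. Then $Q_k^{-1/2}\tilde\theta_k$ converges in distribution to $N(0,I)$.
\end{theorem}

Since $\lambda_{\max}(k)=O(k)$, the excitation condition here follows from the condition $(\log k)^2=o(\lambda_{\min}(k))$ of \cite{ZG}.

\subsection{Non-asymptotic analysis}
\begin{corollary}\label{c1}
Let Assumptions \ref{a1}--\ref{a3} hold. Suppose that the initial values, the bounds in these assumptions, and the bounds on $M_k$ and $\mu_k$ are non-random. Then there is a non-random $C_0$ such that, for each $\alpha\in(0,1)$, with probability at least $1-\alpha$,
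\[
\lambda_{\min}(k)\|\tilde\theta_{k+1}\|^2+\sum_{i=0}^kR_i\le C_0(\ell_k+\alpha^{-2/\eta})\quad\forall k\ge0.
\]
\end{corollary}

We do not optimize $C_0$, so this does not replace the explicit confidence intervals of \cite{ZG}. Nor do we revisit the iterated logarithm rate obtained there under PE.

\section{Proofs of the Main Results}\label{s4}
\subsection{Proof of Theorem \ref{t1} and Theorem \ref{t2}}
We begin with the ruin inequality.

\begin{lemma}\label{ruin}
Let $0<\gamma\le1$ and $\Lambda(x)=\min\{x^2,|x|^{1+\gamma}\}$. Suppose that an adapted integrable sequence $\{X_k\}$ satisfies
\begin{equation}\label{dom}
\E[\Lambda(X_{k+1})\mid\F_k]\le C\,\E[X_{k+1}\mid\F_k],\qquad k\ge0,
\end{equation}
for a constant $C\ge1$. Then, for every $b>0$,
\[
\mathbb P\{X_1+\dots+X_n\le-b\text{ for some }n\}\le\frac{4C}{\gamma b^\gamma}.
\]
\end{lemma}

\begin{IEEEproof}
Let $f(y)=\min\{1,4C/(\gamma y^\gamma)\}$ for $y>0$, and $f(y)=1$ for $y\le0$. Suppose $f(y)<1$, so that $y>1$. For any real $x$, with $t=x/y$, we claim that
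\begin{equation}\label{tangent}
f(y+x)\le f(y)(1-\gamma t)+4\Lambda(t).
\end{equation}
If $t<-\frac12$, this holds because $4\Lambda(t)\ge1$. If $t\ge-\frac12$, the inequality $s^\gamma\le1+\gamma(s-1)$ at $s=1/(1+t)$ gives
\[
\frac{f(y+x)}{f(y)}\le(1+t)^{-\gamma}\le1-\gamma t+\frac{\gamma t^2}{1+t},
\]
and $t^2/(1+t)\le2\min\{t^2,|t|\}\le2\Lambda(t)$. This proves \eqref{tangent}. As $\Lambda(x/y)\le y^{-1-\gamma}\Lambda(x)$, we obtain
\[
f(y+x)\le f(y)+4y^{-1-\gamma}[\Lambda(x)-Cx].
\]

By \eqref{dom}, the process $f(b+X_1+\dots+X_n)$ has nonpositive drift when it is below $1$. When it equals $1$, it cannot increase. It is therefore a supermartingale with values in $[0,1]$. Stopping it at its first visit to $1$ shows that such a visit has probability at most $f(b)$.
\end{IEEEproof}

To write both steps in one form, set
\[
\begin{aligned}
\xi_k&=\mu_k^{-1/2}\beta_k\phi_k,&
\ve_{k+1}&=\mu_k^{-1/2}[y_{k+1}-G_k(\phi_k^\top\hat\theta_k)],\\
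z_k&=\xi_k^\top(\theta-\hat\theta_k),&
h_k&=\xi_k^\top P_{k+1}\xi_k,
\end{aligned}
\]
and $V_k=\|\theta-\hat\theta_k\|_{P_k^{-1}}^2$. Define the barred quantities in the same way, with $(\bar\theta,\bar P,\bar\beta,1)$ in place of $(\hat\theta,P,\beta,\mu)$. By the matrix inversion formula, \eqref{step2} reads
\begin{equation}\label{rls}
\begin{aligned}
P_{k+1}^{-1}&=P_k^{-1}+\xi_k\xi_k^\top,\\
\hat\theta_{k+1}&=\Pi_{P_{k+1}^{-1}}\{\hat\theta_k+P_{k+1}\xi_k\ve_{k+1}\},
\end{aligned}
\end{equation}
and \eqref{step1} is the same recursion with bars.

The mean value theorem gives $\underline g_k\le\beta_k\le\overline g_k$, and $\bar P_k\le\bar P_0$ gives $\inf_k\bar\beta_k>0$. Hence $P_{k+1}^{-1}$ and $\bar P_{k+1}^{-1}$ are both \emph{comparable} to \eqref{info}: they lie between two positive multiples of it, with factors independent of $k$.

\begin{lemma}\label{key}
Assumptions \ref{a1}--\ref{a3} imply
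\[
V_{n+1}+\bar V_{n+1}+\sum_{k=0}^n(z_k^2+\bar z_k^2)=O(\ell_n)\quad\text{a.s.}
\]
\end{lemma}

\begin{IEEEproof}
\emph{1) Pathwise bounds.} If $p=\Pi_Q(x)$, minimality along the segment from $p$ to $\theta$ gives $(x-p)^\top Q(\theta-p)\le0$, so $\|\theta-p\|_Q\le\|\theta-x\|_Q$. Dropping the projection in \eqref{rls} and expanding the square, we get
\begin{equation}\label{one}
V_{k+1}-V_k\le d_{k+1}:=z_k^2-2z_k\ve_{k+1}+h_k\ve_{k+1}^2 .
\end{equation}
Taking determinants in \eqref{rls} gives $1-h_k=|P_k^{-1}|/|P_{k+1}^{-1}|$. Thus $0\le h_k<1$, and $h_k\le-\log(1-h_k)$ yields
\begin{equation}\label{det}
\sum_{k=0}^nh_k\le\log\frac{|P_{n+1}^{-1}|}{|P_0^{-1}|}=O(\ell_n).
\end{equation}
Both \eqref{one} and \eqref{det} also hold with bars.

\emph{2) Localization.} Put
\[
v_k=z_k^2+\bar z_k^2+h_k+\bar h_k,\qquad
\zeta_{k+1}=1+|\ve_{k+1}|+|\bar\ve_{k+1}|.
\]
Since $|S_k(x)-S_k(x')|\le|x-x'|+c_k$, comparison with $S_k(x)$ shows that, for every $x$,
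\begin{equation}\label{mom}
|S_k(x+e_{k+1})-G_k(x)|\le|e_{k+1}|+\E_k|e_{k+1}|+2c_k .
\end{equation}
Also, $G_k$ varies by at most $2\overline g_kM_k$ on $[-M_k,M_k]$. Hence the three adapted sequences
\[
\E_k\zeta_{k+1}^{2+\eta},\qquad v_k,\qquad \overline g_k/(\sqrt{\mu_k}\,\bar\beta_k)
\]
are almost surely bounded. Fix an integer $K\ge1$, and let $B_k\in\F_k$ be the event that all three are at most $K$ at time $k$. Almost every path belongs to $\Omega_K=\bigcap_kB_k$ for some $K$, so it suffices to prove the lemma on $\Omega_K$.

\emph{3) Drift.} We have $\E_ky_{k+1}=G_k(\phi_k^\top\theta)$, and $G_k'\ge\bar\beta_k$ on $[-M_k,M_k]$. Therefore $\bar z_k\E_k\bar\ve_{k+1}\ge\bar z_k^2$.

For the second step, let $F_k(x)=G_k(x)-\beta_kx$, so that
\begin{equation}\label{res}
r_k:=\E_k\ve_{k+1}-z_k=\mu_k^{-1/2}[F_k(\phi_k^\top\theta)-F_k(\phi_k^\top\hat\theta_k)].
\end{equation}
The definition of $\beta_k$ says that $F_k(\phi_k^\top\hat\theta_k)=F_k(\phi_k^\top\bar\theta_k)$. As $|F_k'|\le\overline g_k$ on $[-M_k,M_k]$, it follows that $|r_k|\le K|\bar z_k|$ on $B_k$. Using $2|z_kr_k|\le\frac12z_k^2+2r_k^2$, we find that on $B_k$
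\[
\begin{aligned}
\E_k\bar d_{k+1}&\le-\bar z_k^2+K\bar h_k,\\
\E_kd_{k+1}&\le-\tfrac12z_k^2+2K^2\bar z_k^2+Kh_k .
\end{aligned}
\]
Consequently the net gain
\[
X_{k+1}=11K^3(h_k+\bar h_k)-z_k^2-\bar z_k^2-4d_{k+1}-10K^2\bar d_{k+1}
\]
satisfies $\E_kX_{k+1}\ge v_k$ on $B_k$.

\emph{4) Fluctuation.} Let $s=\sqrt{v_k}\,\zeta_{k+1}$. Then $v_k\le s^2$, and both $|d_{k+1}|$ and $|\bar d_{k+1}|$ are at most $2s+s^2$. Thus $|X_{k+1}|\le53K^3\max\{s,s^2\}$. With $\gamma=\eta/2$, this gives on $B_k$
\[
\begin{aligned}
\Lambda(X_{k+1})&\le53^2K^6\max\{s^2,s^{2+\eta}\}\\
&\le53^2K^7v_k\zeta_{k+1}^{2+\eta}.
\end{aligned}
\]
So the variables $I_{B_k}X_{k+1}$ are integrable and satisfy \eqref{dom} with $C=53^2K^8$. By Lemma~\ref{ruin}, the largest deficit $\Xi=\sup_n(-\sum_{k=0}^nI_{B_k}X_{k+1})$ obeys
\begin{equation}\label{tail}
\mathbb P\{\Xi>b\}\le8C\eta^{-1}b^{-\eta/2},\qquad b>0,
\end{equation}
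and is thus almost surely finite. On $\Omega_K$, summing \eqref{one} and its barred version gives
\begin{multline}\label{final}
4V_{n+1}+10K^2\bar V_{n+1}+\sum_{k=0}^n(z_k^2+\bar z_k^2)\\
\le4V_0+10K^2\bar V_0+11K^3\sum_{k=0}^n(h_k+\bar h_k)+\Xi .
\end{multline}
The right-hand side is $O(\ell_n)$ by \eqref{det}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems \ref{t1} and \ref{t2}]
Comparability gives $\lambda_{\min}(k)\|\tilde\theta_{k+1}\|^2=O(V_{k+1})$. The mean value theorem gives $R_k\le\mu_k(\overline g_k/\underline g_k)^2z_k^2$. Now apply Lemma~\ref{key}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{c1}]
Here $\mathbb P(\Omega_K)=1$ for a non-random $K$, and the constants in \eqref{det} and in the preceding proof are non-random. Use \eqref{final}, taking $b=(8C/(\eta\alpha))^{2/\eta}$ in \eqref{tail}.
\end{IEEEproof}

\begin{remark}
When $\eta<2$, both branches of $\Lambda$ are needed. With $x^2$ alone, the term $h_k\ve_{k+1}^2$ would require a fourth moment. With $|x|^{1+\gamma}$ alone, the term $z_k\ve_{k+1}$ would contribute $|z_k|^{1+\gamma}$, which the drift $z_k^2$ does not dominate. Taking the minimum is what lets us keep these terms together.
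\end{remark}

\subsection{Proof of Theorem \ref{t3}}
The next lemma shows in particular that the choice of $\mu_k$ in Theorem~\ref{t3} is admissible.

\begin{lemma}\label{var}
Under Assumptions \ref{a1}--\ref{a4}, almost surely and uniformly in $k$ and $|x|,|x'|\le M_k$, the variance $\sigma_k(x)$ is bounded above and away from zero, and
\[
\big(\sqrt{\sigma_k(x)}-\sqrt{\sigma_k(x')}\big)^2=O(|x-x'|).
\]
\end{lemma}

\begin{IEEEproof}
We fix a sample path and work with its conditional laws. The upper bound follows from \eqref{mom}. For $x\ge x'$, the difference $T=S_k(x+e_{k+1})-S_k(x'+e_{k+1})$ lies in $[0,2M_k+c_k]$. Hence $\E_kT^2\le(2M_k+c_k)\overline g_k(x-x')$, and the last claim follows from the triangle inequality for standard deviations.

For the lower bound, note that $L_k\le G_k(-M)$ and $G_k(M)\le U_k$. By Assumption~\ref{a4}, $G_k(x)$ thus stays at distance at least some $\delta>0$ from both $L_k$ and $U_k$. With $Z=x+e_{k+1}-G_k(x)$, it follows that
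\[
|S_k(x+e_{k+1})-G_k(x)|\ge\min\{\delta,|Z|\}.
\]
For any $J\ge\delta$, splitting at $|Z|=J$ gives
\[
\E_ke_{k+1}^2\le\E_kZ^2\le(J/\delta)^2\sigma_k(x)+J^{-\eta}\E_k|Z|^{2+\eta}.
\]
The last moment is uniformly bounded, because $|G_k(x)-S_k(0)|\le M_k+\E_k|e_{k+1}|+c_k$ and $|S_k(0)|\le\max\{0,l_k,-u_k\}+c_k$. Choose $J$ so large that the last term is at most $\frac12\inf_k\E_ke_{k+1}^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t3}]
By Lemma~\ref{key} and comparability, both estimates converge to $\theta$. The smallest interval containing $\phi_k^\top\theta$, $\phi_k^\top\hat\theta_k$ and $\phi_k^\top\bar\theta_k$ has length $O(|z_k|+|\bar z_k|)$, and the Lipschitz function $F_k'=G_k'-\beta_k$ vanishes somewhere on it. With \eqref{res} and Lemma~\ref{var}, this gives, almost surely,
\begin{equation}\label{limits}
r_k=O(z_k^2+\bar z_k^2),\quad
\frac{\beta_k}{G_k'(\phi_k^\top\theta)}\to1,\quad
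\frac{\mu_k}{\sigma_k(\phi_k^\top\theta)}\to1 .
\end{equation}

Points outside $D$ project onto its boundary, while $\hat\theta_k$ tends to an interior point. So the projection is eventually inactive, and \eqref{rls} becomes
\[
P_{k+1}^{-1}\tilde\theta_{k+1}=P_k^{-1}\tilde\theta_k-\xi_k(\ve_{k+1}-z_k).
\]
Summing, and using \eqref{limits} and Lemma~\ref{key}, we obtain
\begin{equation}\label{lin}
P_n^{-1}\tilde\theta_n=-N_n+O(\ell_{n-1}),
\end{equation}
where $N_n=\sum_{k<n}\xi_k(\ve_{k+1}-\E_k\ve_{k+1})$.

Let $H_n=\sum_{k<n}\mu_k^{-1}\sigma_k(\phi_k^\top\theta)\xi_k\xi_k^\top$ be the sum of the conditional covariances of these increments. By \eqref{limits}, the coefficient of $\phi_k\phi_k^\top$ is $q_k(1+o(1))$ in both $H_n$ and $P_n^{-1}$. For any $\delta>0$, each of these matrices therefore differs from $Q_n^{-1}$ by a matrix between $\pm(\delta Q_n^{-1}+C_\delta I)$, with $C_\delta$ independent of $n$. Since $Q_n\to0$,
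\begin{equation}\label{equiv}
Q_n^{1/2}H_nQ_n^{1/2}\to I,\qquad Q_n^{1/2}P_n^{-1}Q_n^{1/2}\to I\quad\text{a.s.}
\end{equation}
The hypothesis on $\Delta_n$ now gives $\Delta_n^{-1}\to0$, and $\Delta_n^{-1}H_n\Delta_n^{-1}\to I$ in probability.

For a unit vector $\nu$, let $Y_{n,k+1}=\nu^\top\Delta_n^{-1}(N_{k+1}-N_k)$. Then $\sum_{k<n}\E_kY_{n,k+1}^2\to1$ in probability. By \eqref{mom} and Lemma~\ref{var}, uniformly in $k$,
\[
\begin{aligned}
\E_kY_{n,k+1}^2&=O(\|\Delta_n^{-1}\|^2),\\
\E_k|Y_{n,k+1}|^{2+\eta}&=O(\|\Delta_n^{-1}\|^\eta)\,\E_kY_{n,k+1}^2 .
\end{aligned}
\]
Replacing $Y_{n,k+1}$ by zero when $\E_kY_{n,k+1}^2>1$ makes the array square integrable, and almost surely changes nothing for large $n$. The martingale central limit theorem (see the Appendix) and the Cram\'er--Wold device show that $\Delta_n^{-1}N_n$ tends to $N(0,I)$ in distribution. Hence so does $Q_n^{1/2}N_n$. Finally, \eqref{lin} gives
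\[
Q_n^{-1/2}\tilde\theta_n=(Q_n^{-1/2}P_nQ_n^{-1/2})\big[-Q_n^{1/2}N_n+o(1)\big],
\]
because $\ell_{n-1}\|Q_n^{1/2}\|\to0$. The theorem follows from \eqref{equiv}.
\end{IEEEproof}

\section{Conclusion}\label{s5}
The error and regret bounds for the TSQN algorithm follow from one drift inequality covering both steps, and one elementary bound on a ruin probability. The saturation mechanism enters only through the slopes of $G_k$ and the moment bound \eqref{mom}. The proof therefore applies to any observation model with these two properties. It does use the boundedness of the regressors, and we have not addressed regressors that grow with time.

\appendix
Only Theorem~\ref{t3} uses the following standard result. It is \cite[Cor.~3.1]{HH}, with the conditional Lindeberg condition replaced by the stronger Lyapunov condition.

\begin{lemma}
For each $n$, let $\{Y_{n,k},\F_k,1\le k\le n\}$ be square-integrable martingale differences. Suppose that, in probability, $\sum_{k<n}\E[Y_{n,k+1}^2\mid\F_k]\to1$ and $\sum_{k<n}\E[|Y_{n,k+1}|^{2+\eta}\mid\F_k]\to0$ for some $\eta>0$. Then $\sum_{k=1}^nY_{n,k}$ converges in distribution to $N(0,1)$.
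\end{lemma}

\end{document}
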